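# Sharp Pointwise Selection for Mean Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data selection is usually judged by average loss. We show that a few examples can serve every data point at once. For every finite dataset $D$ in a Hilbert space, every point $b$, and every $n\ge1$, some $n$ examples, with repetition, have a mean $q$ satisfying

$$\|x-q\|\le\Bigl(1+\frac1n\Bigr)\|x-b\|\qquad\text{for all }x\in D.$$

The factor is exact in every dimension, and it remains exact for Fréchet means in every Hadamard space with more than one point. Over Hadamard spaces of dimension at most $d$, the result gives the exact average squared-loss ratio $(1+1/n)^2$ whenever $n\le d$. It also determines the weighted selection ratio over these spaces for all $d$, all $n$, and all powers $p>1$.

We then optimize over all learning rules in $\ell_p$ spaces of unrestricted dimension. We find the best pointwise factor exactly for $p=1,2,\infty$. We find its excess over one asymptotically for $1<p<2$, and within absolute constants for $2<p<\infty$. The main tool is an exchange argument that converts a leave-one-out inequality into a single training set that is good for every example.

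## 1 Introduction

In the data-selection problem of Hanneke et al. (2025a,b), a selector sees a dataset and passes $n$ of its examples to a fixed learning rule. For the mean in $\mathbb R^d$, let $F(d,n)$ be the worst ratio between the resulting average squared loss and the optimal one. Hanneke et al. (2025a) proved $F(d,n)\le1+1/n$, which is sharp as $d\to\infty$. Dewasurendra (2026) determined $F(d,2)$ and identified two obstructions, a rare point and a regular simplex.

These results concern one average under one loss, and their proofs use the Euclidean bias–variance identity. They leave open how much a particular example or a small subgroup can lose. We ask for a single selection that nearly preserves the loss of every example, and we determine its exact price.

A *Hadamard space* $(H,\rho)$ is a complete CAT(0) space. Examples include Hilbert spaces, hyperbolic spaces, complete metric trees, and positive definite matrices with the affine-invariant metric. A finite multiset $T\subset H$ has a unique *Fréchet mean* $\mu_T$, the minimizer of $\sum_{x\in T}\rho(x,\cdot)^2$. In a Hilbert space this is the ordinary average. Throughout, datasets are finite and nonempty, selections may repeat examples, and sums count multiplicity.

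**Theorem 1 (Exact pointwise factor).** *Let $D$ be a dataset in a Hadamard space $H$, let $b\in H$, and let $n\ge1$. There is a multiset $T$ of $n$ points of $D$ such that*

$$\rho(x,\mu_T)\le\Bigl(1+\frac1n\Bigr)\rho(x,b)\qquad\text{for every }x\in D.\tag{1}$$

*The constant is optimal in every Hadamard space with more than one point.*

The selection depends on the comparator $b$, which need not minimize any objective. Once $T$ is chosen, (1) controls every reweighting of the data and every monotone norm of the vector of distances.

Under nonpositive curvature, this stronger requirement costs nothing in the worst case. The *dimension* of a Hadamard space is the supremum of the covering dimensions of its compact subsets. Let $F^{\mathrm{Had}}(d,n)$ be the analogue of $F(d,n)$ for Fréchet means, with the supremum taken over all Hadamard spaces of dimension at most $d$.

For $1<p<\infty$, define $W_p(d,n)$ in the same way for the loss $\rho(x,\cdot)^p$, but let the selector attach probability weights to its $n$ examples. The learner then minimizes the weighted loss. Constant datasets have ratio one.

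**Theorem 2 (Exact average-loss ratios).** *For all $d,n\ge1$ we have $F^{\mathrm{Had}}(d,n)\le(1+1/n)^2$, with equality when $n\le d$. For every $1<p<\infty$,*

$$W_p(d,n)=\begin{cases}(1+1/n)^p,&n\le d,\\ 1,&n\ge d+1.\end{cases}$$

*The values $(1+1/n)^2$ and $(1+1/n)^p$ are also the exact worst-case ratios for positive definite matrices of order $n+1$ with the affine-invariant metric.*

One could hope to improve (1) by replacing the mean with another rule. Let $P_p(n)$ be the infimum of the constants $C$ with the following property. For every $d$ there is a map $A:(\mathbb R^d)^n\to\mathbb R^d$ such that, for every dataset $D$ and every $b$, some $T\in D^n$ satisfies

$$\|x-A(T)\|_p\le C\|x-b\|_p\qquad\text{for every }x\in D.$$

**Theorem 3 (Optimal rules in $\ell_p$).** *Put $\beta_n=2^{-n}\binom n{\lfloor n/2\rfloor}$. For every $n\ge1$,*

$$P_1(n)=\frac1{1-\beta_n},\qquad P_2(n)=1+\frac1n,\qquad P_\infty(n)=2.$$

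*For fixed $1<p<2$, we have $n(P_p(n)-1)\to1/(p-1)$. For $2<p<\infty$ and every $n$,*

$$\tfrac25\,n^{-1/(p-1)}\le P_p(n)-1\le6\,n^{-1/(p-1)}.$$

The table compares the two cases with exact constants that tend to one.

| $n$ | 1 | 2 | 3 | 4 | 5 | excess as $n\to\infty$ |
|---|---|---|---|---|---|---|
| $P_1(n)$ | 2 | 2 | 8/5 | 8/5 | 16/11 | $\sim\sqrt{2/(\pi n)}$ |
| $P_2(n)$ | 2 | 3/2 | 4/3 | 5/4 | 6/5 | $1/n$ |

Thus the mean is an optimal rule in $\ell_2$. In $\ell_1$, an optimal rule is an explicit coordinatewise average of order statistics.

Theorem 1 is a special case of a statement about general empirical risk minimizers.

**Theorem 4 (Pointwise selection from growth).** *Let $(H,\rho)$ be a metric space, and let $u_x:H\to[0,\infty)$ be 1-Lipschitz functions indexed by a finite set $D$. Fix $p>1$ and $c>1/(n+1)$. Suppose every multiset $T$ of size $k\in\{n,n+1\}$ has a point $A(T)\in H$ such that*

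$$\sum_{x\in T}u_x(h)^p\ge\sum_{x\in T}u_x(A(T))^p+ck\,\rho(h,A(T))^p\qquad(h\in H).\tag{2}$$

*Put $\delta_k=(ck)^{-1/(p-1)}$. For every $b\in H$, some multiset $T$ of size $n$ satisfies*

$$u_x(A(T))^p\le\Bigl(\frac{1+\delta_n}{1-\delta_{n+1}}\Bigr)^{p-1}u_x(b)^p\qquad\text{for every }x\in D.\tag{3}$$

## 2 Marginal Costs and Exchange

Write $T+x$ for the multiset obtained by adding one copy of $x$, and $S-y$ for the one obtained by deleting one copy of $y$. The following lemma turns a bound on a sum of marginal costs into a bound on each marginal cost.

**Lemma 5 (Exchange).** *Let $V$ be a real function on the multisets of sizes $n$ and $n+1$ from a finite set $D$. Let $R_x$, $x\in D$, be real numbers. Suppose that every $S$ of size $n+1$ satisfies*

$$\sum_{y\in S}\bigl(V(S)-V(S-y)\bigr)\le\sum_{y\in S}R_y.\tag{4}$$

*Then some $T$ of size $n$ satisfies $V(T+x)-V(T)\le R_x$ for every $x\in D$.*

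*Proof.* On multisets of both sizes, define

$$\Phi(T)=V(T)-\sum_{y\in T}R_y.\tag{5}$$

Choose $T$ of size $n$ maximizing $\Phi$. Fix $x\in D$ and put $S=T+x$. By (4), some $y\in S$ has $V(S)-V(S-y)\le R_y$. Hence

$$\Phi(T+x)\le\Phi(S-y)\le\Phi(T),$$

which is the claim. □

We will choose $V$ so that $V(T+x)-V(T)$ controls the loss at $x$ of the rule trained on $T$. The allowance $R_x$ will be a multiple of the comparator's loss at $x$. Condition (4) is then a leave-one-out inequality. The allowances may have arbitrarily different scales.

## 3 Two Pointwise Certificates

### 3.1 Empirical minimizers

*Proof of Theorem 4.* Let $V(T)=\sum_{x\in T}u_x(A(T))^p$ be the optimal training loss. Convexity of $t^p$ gives

$$(a+s)^p\le\frac{a^p}{(1-\tau)^{p-1}}+\frac{s^p}{\tau^{p-1}}\qquad(a,s\ge0,\ 0<\tau<1).\tag{6}$$

Let $T$ have size $n$, and put

$$S=T+x,\qquad a=u_x(A(S)),\qquad s=\rho(A(S),A(T)).$$

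The Lipschitz condition gives $u_x(A(T))\le a+s$.

Apply (2) to $T$ at $h=A(S)$. Then use (6) with $\tau=\delta_n/(1+\delta_n)$ to obtain

$$V(S)-V(T)\ge a^p+\frac{s^p}{\delta_n^{p-1}}\ge\frac{u_x(A(T))^p}{(1+\delta_n)^{p-1}}.\tag{7}$$

Next apply (2) to $S$ at $h=A(T)$. Since $\delta_{n+1}<1$, we may use (6) with $\tau=\delta_{n+1}$. This gives

$$V(S)-V(T)\le(a+s)^p-\frac{s^p}{\delta_{n+1}^{p-1}}\le\theta\,u_x(A(S))^p,\tag{8}$$

where $\theta=(1-\delta_{n+1})^{1-p}$.

For a fixed $S$, sum (8) over its $n+1$ elements. Since $A(S)$ minimizes the training loss,

$$\sum_{y\in S}\bigl(V(S)-V(S-y)\bigr)\le\theta V(S)\le\theta\sum_{y\in S}u_y(b)^p.$$

Lemma 5 applies with $R_x=\theta u_x(b)^p$. Its conclusion and (7) give (3). □

We apply the theorem with $u_x=\rho(x,\cdot)$ in three settings.

**Hadamard spaces.** The variance inequality (Sturm, 2003, Proposition 4.4) is exactly (2) with $A(T)=\mu_T$, exponent two, and $c=1$. The constant in (3) is

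$$\frac{1+1/n}{1-1/(n+1)}=\Bigl(1+\frac1n\Bigr)^2.$$

This proves (1).

**The spaces $\ell_p$, $1<p<2$.** Ball et al. (1994) proved

$$\|v+w\|_p^2+\|v-w\|_p^2\ge2\|v\|_p^2+2(p-1)\|w\|_p^2.$$

Consequently $t\mapsto\|v+tw\|_p^2-(p-1)t^2\|w\|_p^2$ is convex. The minimizer of the sum of squared norms therefore satisfies (2) with exponent two and $c=p-1$. Taking square roots in (3) gives

$$P_p(n)\le1+\frac1{(p-1)n}+O_p(n^{-2}).$$

**The spaces $\ell_p$, $p>2$.** In any metric space, returning the data point nearest to $b$ achieves factor two by the triangle inequality. This is the upper bound for $p=\infty$.

For finite $p$, let $A$ minimize $G(h)=\sum_{x\in T}\|x-h\|_p^p$, where $|T|=k$. Clarkson's inequality gives

$$G(A)\le G\Bigl(\frac{A+h}2\Bigr)\le\frac{G(A)+G(h)}2-k2^{-p}\|h-A\|_p^p.$$

Thus (2) holds with $c=2^{1-p}$. Put $\delta=n^{-1/(p-1)}$. If $\delta\le1/6$, then (3) gives

$$P_p(n)\le\frac{1+2\delta}{1-2\delta}\le1+6\delta.$$

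If $\delta>1/6$, the factor two suffices.

### 3.2 A soft median

The $\ell_1$ loss does not satisfy (2). We instead construct a rule with an exact leave-one-out identity on binary data.

Put $\theta=1/(1-\beta_n)$ and $k=\lfloor n/2\rfloor$. Define

$$q_j=(\theta-1)\binom nj^{-1}\sum_{i<j}\binom ni\quad(0\le j\le k),\qquad q_j=1-q_{n-j}\quad(k<j\le n).$$

Summing half of the binomial coefficients gives $q_k=1/2$ for even $n$ and $q_k=1-\theta/2$ for odd $n$. In particular, $q_j+q_{n-j}=1$ for all $j$. The definition also gives

$$q_j=\frac j{n+1-j}\,(q_{j-1}+\theta-1)\qquad(1\le j\le k).\tag{9}$$

Induction in (9), together with $q_k\le1/2$, shows that $0=q_0\le q_1\le\dots\le q_n=1$.

We claim that

$$j(1-q_{j-1})+(n+1-j)q_j=\theta\min\{j,n+1-j\}\qquad(0\le j\le n+1),\tag{10}$$

where terms with coefficient zero are omitted. For $j\le k$, this follows from $q_0=0$ and (9). Both sides are invariant under $j\mapsto n+1-j$. The only remaining case is $j=k+1$ with $n$ odd. There the left side is $2(k+1)(1-q_k)=\theta(k+1)$, as required.

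For a real sample sorted as $x_{[1]}\ge\dots\ge x_{[n]}$, define

$$A(T)=\sum_{j=1}^n(q_j-q_{j-1})x_{[j]}.\tag{11}$$

For example, the weights for $n=3$ are $1/5,\ 3/5,\ 1/5$. In $\mathbb R^d$, apply (11) to each coordinate.

**Lemma 6 (Soft-median certificate).** *The rule (11) achieves pointwise factor $\theta$ in $\ell_1^d$.*

*Proof.* Choose real numbers $U_0,\dots,U_n$ and $Z_0,\dots,Z_{n+1}$ with

$$Z_j-U_j=q_j,\qquad Z_{j+1}-U_j=1-q_j\qquad(0\le j\le n).$$

They are determined successively from $Z_0=0$. Let $I$ be a bounded interval containing all coordinates of $b$ and of the data. Let $j_T(i,s)$ count the elements $x\in T$ with $x_i>s$. For $|T|=n$ and $|S|=n+1$, set

$$V(T)=\sum_{i=1}^d\int_IU_{j_T(i,s)}\,ds,\qquad V(S)=\sum_{i=1}^d\int_IZ_{j_S(i,s)}\,ds.$$

By (11),

$$A(T)_i-x_i=\int_I\bigl(q_{j_T(i,s)}-\mathbf 1\{x_i>s\}\bigr)\,ds.$$

It follows that

$$V(T+x)-V(T)=\sum_i\int_I\bigl|q_{j_T(i,s)}-\mathbf 1\{x_i>s\}\bigr|\,ds\ge\|x-A(T)\|_1.\tag{12}$$

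Now fix $S$, a coordinate $i$, and a threshold $s$, and put $j=j_S(i,s)$. The integrand in $\sum_{y\in S}(V(S)-V(S-y))$ is the left side of (10). Moreover,

$$\min\{j,n+1-j\}\le\sum_{y\in S}\bigl|\mathbf 1\{y_i>s\}-\mathbf 1\{b_i>s\}\bigr|.$$

Integrating and summing over coordinates proves (4) with $R_y=\theta\|y-b\|_1$. Lemma 5 and (12) finish the proof. □

All upper bounds in Theorem 3 are now proved.

## 4 Sharpness and Extremizers

### 4.1 A segment

Identify a nontrivial geodesic segment with $[0,1]$. Take $D=\{0,1\}$ and $b=1/(n+1)$. The selected mean is $j/n$ for some integer $j$. If $j=0$, the distance ratio at the point $1$ is $1+1/n$. If $j\ge1$, the ratio at the point $0$ is at least $1+1/n$. This completes the proof of Theorem 1.

### 4.2 Points in general position

For Theorem 2, almost every data point must suffer the worst ratio simultaneously. We use the following standard fact. If the selected points lie in a closed convex subset $C$ of a Hadamard space, then every minimizer of their weighted $p$-th power loss lies in $C$. Indeed, nearest-point projection moves a point outside $C$ strictly closer to every point of $C$.

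**Building obstruction.** Fix $N>n$ and a finite field $\mathbb F$ with at least $N$ elements. Consider the spherical building of flags of proper nonzero subspaces of $\mathbb F^{n+1}$. It is a finite CAT(1) complex of dimension $n-1$, so its Euclidean cone $H$ is a Hadamard space of dimension $n$ (Bridson and Haefliger, 1999, II.3.14 and II.10A.4).

Each line in $\mathbb F^{n+1}$ gives a point of $H$ at distance one from the apex. Any $n+1$ independent lines determine an apartment. Its cone is a convex isometric copy of $\mathbb R^n$, in which these points form a regular simplex centered at the apex.

Take the $N$ points given by the vectors $(1,a,\dots,a^n)$ for distinct $a\in\mathbb F$. Any $n+1$ of these vectors are independent. Enlarge the selected set, if necessary, to $n$ distinct points. Together with any further data point $x$, they form a regular simplex of circumradius one. The learner's output lies in the facet opposite $x$, so its distance from $x$ is at least the height $1+1/n$.

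The apex has average loss one. Hence the loss ratio is at least

$$\Bigl(1-\frac nN\Bigr)\Bigl(1+\frac1n\Bigr)^p,$$

with or without weights. Letting $N\to\infty$ proves the lower bounds in Theorem 2 for $n\le d$.

**Matrix obstruction.** On positive definite matrices of order $n+1$, the affine-invariant distance is $\rho(Q,X)=(\sum_i\lambda_i^2)^{1/2}$, where $e^{\lambda_i}$ are the eigenvalues of $Q^{-1}X$. Choose unit vectors $v_1,\dots,v_N\in\mathbb R^{n+1}$, any $n+1$ of them independent. Put

$$X_j=I+(e^t-1)v_jv_j^\top,\qquad B=e^{t/(n+1)}I.$$

Then $\rho(X_j,B)^2=t^2n/(n+1)$ for every $j$.

Again enlarge the selection to $n$ distinct indices. Let $u$ be a unit vector orthogonal to the corresponding vectors $v_j$. The set

$$C=\{Q\succ0: Qu=u,\ \det Q=e^t\}$$

is closed and geodesically convex, and it contains the selected matrices. It therefore contains the output $Q$.

For an unselected index $j$, the logarithmic eigenvalues of $Q^{-1}X_j$ sum to zero. The largest satisfies

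$$\lambda_{\max}\ge\log\frac{u^\top X_ju}{u^\top Qu}\ge t+\log\langle u,v_j\rangle^2\ge t-K,$$

where $K<\infty$ depends only on $v_1,\dots,v_N$. For $t>K$, the Cauchy–Schwarz inequality gives

$$\rho(Q,X_j)^2\ge\Bigl(1+\frac1n\Bigr)(t-K)^2.$$

Letting $t\to\infty$ and then $N\to\infty$ gives the loss ratio $(1+1/n)^p$, again with or without weights.

### 4.3 An omitted point

We now prove the lower bounds in Theorem 3. Fix $n$ and an arbitrary rule in each dimension. Each construction draws $n+1$ random points $x_0,\dots,x_n\in\mathbb R^d$, and we let $d\to\infty$.

Every tuple of $n$ indices omits some index $i$. Its output $A$ is a function of the points other than $x_i$. There are only $(n+1)^n$ tuples, so by a union bound it suffices to treat one fixed tuple with probability tending to one.

**Signs, for $p=1$.** Let all coordinates be independent uniform signs. Let $b$ be the coordinatewise sign of $\sum_ix_i$, with $\operatorname{sign}(0)=0$. For independent signs $\varepsilon_0,\dots,\varepsilon_n$,

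$$\mathbb E\Bigl[\varepsilon_0\operatorname{sign}\sum_i\varepsilon_i\Bigr]=\frac{\mathbb E|\sum_i\varepsilon_i|}{n+1}=\beta_n.\tag{13}$$

Hence $\|x_i-b\|_1/d\to1-\beta_n$ in probability.

Clipping $A$ to $[-1,1]^d$ cannot increase its error. Conditionally on the other points, its coordinate errors at $x_i$ are then independent, bounded, and of mean one. Thus $P_1(n)\ge1/(1-\beta_n)$.

**Biased signs, for $1<p<2$.** Put $\alpha=\sqrt n$. Independently in each coordinate, draw $m\in(-1,1)$ with $(1+m)/2\sim\operatorname{Beta}(\alpha,\alpha)$. Then draw $n+1$ conditionally independent signs of mean $m$. Let $\bar m$ be their average. Let $\hat m$ be the conditional mean of $m$ given the $n$ signs other than the omitted one. Define

$$\varphi(z)=\min_{a\in[-1,1]}\Bigl\{\frac{1+z}2(1-a)^p+\frac{1-z}2(1+a)^p\Bigr\}.$$

This function is concave and at most one. By the implicit function theorem it is smooth near zero, with $\varphi''(0)=-p/(p-1)$.

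Take $b$ to be the coordinatewise minimizer of the total $p$-th power loss. The argument used for $p=1$ gives

$$P_p(n)^p\ge\frac{\mathbb E\varphi(\hat m)}{\mathbb E\varphi(\bar m)}.\tag{14}$$

The variable $\hat m$ is the sum of the $n$ visible signs divided by $n+2\alpha$. Also $\mathbb E[\bar m\mid m]=m$ and $\mathbb Em^2=1/(2\alpha+1)$. Therefore

$$\mathbb E(m-\hat m)^2=\frac{2\alpha}{(2\alpha+1)(n+2\alpha)},\qquad\mathbb E(\bar m-m)^2=\frac{2\alpha}{(2\alpha+1)(n+1)}.$$

Both quantities are $(1+o(1))/n$.

We have $\mathbb E\hat m^6\le\mathbb Em^6=O(n^{-3/2})$. Together with Hoeffding's inequality for $\bar m-m$, this shows that all three variables lie in any fixed neighborhood of zero, except with probability $o(1/n)$.

Expand $\varphi(m)$ at $\hat m$, and expand $\varphi(\bar m)$ at $m$. The linear terms have mean zero, and the remainders are nonpositive by concavity. Estimating the remainders in a small neighborhood of zero gives

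$$\mathbb E\varphi(\hat m)-\mathbb E\varphi(\bar m)\ge\frac{p-o(1)}{(p-1)n}.$$

Since $\varphi\le1$, inequality (14) yields $P_p(n)\ge1+(1-o(1))/((p-1)n)$.

**Gaussian points, for $p=2$.** We use Anderson's inequality: translating a norm ball away from the origin cannot increase its centered Gaussian measure (Anderson, 1955).

Let $x_i=Mg+g_i$, where $g,g_0,\dots,g_n$ are independent standard Gaussian vectors. Let $b$ be the mean of the $x_i$. Then $\|x_i-b\|_2^2/d\to n/(n+1)$.

Given the other points, $x_i$ is Gaussian with covariance $\sigma^2I$, where

$$\sigma^2=1+\frac{M^2}{1+nM^2}.$$

Anderson's inequality gives $\|x_i-A\|_2^2/d\ge\sigma^2-o(1)$ with probability tending to one. Letting $M\to\infty$ proves $P_2(n)\ge1+1/n$.

**Disjoint blocks, for $2<p\le\infty$.** Divide the coordinates into $n+1$ blocks of equal size. Independently, let $x_i$ be standard Gaussian on block $i$ and zero elsewhere. There are constants $\gamma_d$ such that $\|x_i\|_p/\gamma_d\to1$ in probability. Anderson's inequality on the omitted block gives $\|x_i-A\|_p\ge(1-o(1))\gamma_d$ with probability tending to one.

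For finite $p$, put $\delta=n^{-1/(p-1)}$ and $b=\frac\delta{1+\delta}\sum_ix_i$. Then

$$\frac{\|x_i-b\|_p^p}{\gamma_d^p}\longrightarrow\frac{1+n\delta^p}{(1+\delta)^p}=(1+\delta)^{1-p}.$$

Consequently

$$P_p(n)\ge(1+\delta)^{1-1/p}\ge\sqrt{1+\delta}\ge1+\tfrac25\delta.$$

For $p=\infty$, the comparator $b=\frac12\sum_ix_i$ gives ratio two. This completes the proof of Theorem 3.

## 5 Consequences

### 5.1 Average loss and weighted selection

Take $b=\mu_D$ in (1), square, and average. This proves the upper bound $(1+1/n)^2$ for unweighted selection in every Hadamard space.

For other powers, we must realize a prescribed point as a weighted minimizer. The weighted $p$-th power loss is strictly convex along geodesics when $p>1$. To see this at a midpoint, use strict convexity of $t^p$ if the two endpoint distances differ, and the CAT(0) inequality if they agree. The loss is also continuous and coercive, so it has a unique minimizer (Bačák, 2014).

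**Lemma 7 (Choosing weights).** *Let $S$ be a finite nonempty subset of a Hadamard space. Suppose no point is strictly closer than $q$ to every element of $S$. Then, for each $p>1$, there are probability weights on $S$ whose $p$-th power loss is minimized at $q$.*

*Proof.* Put $g_x(h)=\rho(x,h)^p-\rho(x,q)^p$. These functions are geodesically convex. Hence

$$\{z\in\mathbb R^S:\text{ some }h\text{ has }z_x>g_x(h)\text{ for all }x\in S\}$$

is convex and closed under increasing coordinates. By hypothesis it misses the origin. A separating hyperplane gives probability weights $\lambda_x$ with $\sum_x\lambda_xg_x(h)\ge0$ for all $h$. □

Let $b$ minimize the full $p$-th power loss. Choose $T$ by Theorem 1, and apply Lemma 7 to its support with $q=\mu_T$. This proves the upper bound $(1+1/n)^p$ for weighted selection in every Hadamard space.

Now suppose the dimension is at most $d$. We use the Helly theorem of Ivanov (2014): in such a space, a finite family of open convex sets has a common point whenever every subfamily of at most $d+1$ sets does.

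The open balls with centers $x\in D$ and radii $\rho(x,b)$ have no common point, since $b$ is optimal. Some subfamily of at most $d+1$ balls therefore has no common point. Lemma 7, applied to their centers, recovers $b$ exactly. Thus $W_p(d,n)=1$ for $n\ge d+1$, and Theorem 2 is proved.

### 5.2 Smooth strongly convex losses

**Corollary 8.** *Let $f_x$, $x\in D$, be nonnegative, $\lambda$-strongly convex functions on a Hilbert space, with $L$-Lipschitz gradients. Put $\kappa=L/\lambda$, and suppose $n+1>\kappa$. For every $b$, some $n$ examples have an unweighted empirical minimizer $q$ satisfying*

$$f_x(q)\le\frac{1+\kappa/n}{1-\kappa/(n+1)}\,f_x(b)\qquad\text{for every }x\in D.$$

*Proof.* Smoothness and nonnegativity give $\|\nabla f_x\|^2\le2Lf_x$. Hence $u_x=\sqrt{2f_x/L}$ is 1-Lipschitz. Strong convexity gives (2) with exponent two and $c=1/\kappa$. □

### 5.3 Finding the selection

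An arbitrarily small slack makes Theorem 1 algorithmic. The procedure below needs only the radii, not the comparator itself.

**Proposition 9.** *Let $D$ be a dataset in a Hadamard space. Suppose the closed balls with centers $x\in D$ and radii $r_x$ have a common point, and fix $\eta>0$. Start with $T$ equal to $n$ copies of a point of smallest radius. While some $x$ satisfies*

$$\rho(x,\mu_T)^2>(1+\eta)(1+1/n)^2r_x^2,$$

*form $S=T+x$, choose any $y\in S$ with $\rho(y,\mu_S)\le r_y$, and replace $T$ by $S-y$. This procedure stops after at most $n/\eta$ exchanges.*

*Proof.* Let $V$ be the optimal squared loss. The common point gives $V(S)\le\sum_{y\in S}r_y^2$ for every multiset $S$, so a suitable $y$ exists. If the smallest radius $r_{\min}$ is zero, the initial mean is the common point and the procedure stops at once.

Otherwise use (5) with $R_x=\theta r_x^2$ and $\theta=1+1/n$. By (7), each insertion raises $\Phi$ by more than $\eta\theta r_{\min}^2$. By (8), the deletion does not lower it. The potential starts at $-n\theta r_{\min}^2$ and is never positive. □

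The bound on the number of exchanges is independent of the dataset size, the dimension, and the spread of the radii.

### 5.4 Candidate centers

Call $K$ an *$\varepsilon$-center set* for $D$ if, for every $b$, some $q\in K$ satisfies $\rho(x,q)\le(1+\varepsilon)\rho(x,b)$ for all $x\in D$. Restricting cluster centers to $K$ increases the optimum by a factor of at most $1+\varepsilon$. This holds for any number of centers and any monotone norm of the assignment distances.

**Corollary 10.** *Let $0<\varepsilon\le1/6$. Every $N$-point dataset has an $\varepsilon$-center set of size at most $N^{\lceil1/\varepsilon\rceil}$ in a Hadamard space, and of size $N^{O(1/\varepsilon^2)}$ in $\ell_1^d$. In unrestricted dimension, both exponents are optimal up to constant factors as $N\to\infty$. In $\ell_p^d$, the size $N^{O_p(1/\varepsilon)}$ suffices for $1<p<2$, and $N^{O_p(1/\varepsilon^{p-1})}$ suffices for $2<p<\infty$.*

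*Proof.* For the upper bounds, take all outputs of the rules in Section 3 with a sufficient budget $n$.

For the Euclidean lower bound, take $N$ orthonormal vectors and $m=\lfloor1/(6\varepsilon)\rfloor$. The centroid of an $m$-subset has squared distance $1-1/m$ from its members. Its replacement must have squared distance at most $1-1/(2m)$ from them. Any $k$ orthonormal vectors have variance $1-1/k$, so one candidate is this close to at most $2m$ data points. Hence $|K|\ge4^{-m}\binom Nm$.

For $\ell_1$, let $x_1,\dots,x_N$ be the coordinate functions on $\{-1,1\}^N$ with its uniform measure. Put $m=\lfloor1/(12\varepsilon^2)\rfloor$. By (13), the majority function of an $m$-subset has distance $1-\beta_{m-1}$ from its members. The second and fourth moments of a sum of signs, with Hölder's inequality, give $\beta_{m-1}\ge(3m)^{-1/2}\ge2\varepsilon$. A replacement must therefore be within distance $1-\varepsilon$ of those members.

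After clipping a candidate $q$ to $[-1,1]$, we have $\|x_i-q\|_1=1-\langle x_i,q\rangle$. By Bessel's inequality, at most $\varepsilon^{-2}$ data points are within distance $1-\varepsilon$ of $q$. Hence $|K|\ge2^{-1/\varepsilon^2}\binom Nm$. □

## 6 Relation to Coresets and Stability

Maurey's method approximates a convex combination by an $n$-point average, with additive error of order $n^{-1/2}$. Tinarrage (2026) found the sharp dimension-dependent constant under a radius normalization. Dewasurendra (2026) did so for pairs under a variance normalization. Theorem 1 instead measures each data point on its own scale. Recent exact results on weighted selection for least squares also concern average loss (Zhang, 2026; Liu and Wang, 2026).

The closest earlier statement is due to Shenmaier (2022), who introduced the center sets of Section 5.4. In Euclidean space he constructed them with size $N^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ for fixed $\varepsilon$. He also gave a lower bound with exponent of order $1/\varepsilon$, which we include above for completeness. The existence of polynomial-size pointwise approximations in Euclidean space is therefore known. Our contributions are the exact tradeoff, the use of the unweighted mean, the removal of the logarithm, and the results beyond Euclidean geometry.

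Bădoiu and Clarkson (2008) proved that minimum enclosing balls have coresets of optimal size $\lceil1/\varepsilon\rceil$. Their theorem has the same factor $1+1/n$ for the largest distance, with the center of the selected points' enclosing ball as the output. Adding a violated point and then deleting another comes from their work. The penalty by individual allowances in (5) is what gives a separate bound for every point. Lemma 5 is also an instance of the potential-maximization principle for games (Monderer and Shapley, 1996).

Inequalities (7) and (8) are stability estimates of a standard kind (Bousquet and Elisseeff, 2002). For random samples in curved spaces, see Brunel and Serres (2025). Boukhateb et al. (2026) obtain the optimal bound on the mean squared distance between empirical and population barycenters in CAT(0) spaces. That distance does not determine the excess loss, because the bias–variance identity fails there.

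The binary rule behind (11) belongs to a classical line of work. The role of the expected absolute sum of signs goes back to Cover (1965). Balancing leave-one-out errors is the idea of one-inclusion prediction (Haussler et al., 1994). Here the errors are increments of a potential, so Lemma 5 can select one training set.

## 7 Discussion

Moving from average loss to a guarantee for every example changes the dimension-free squared-loss factor of the Euclidean mean only from $1+1/n$ to $(1+1/n)^2$. Over Hadamard spaces the two worst-case factors coincide. In the building obstruction, each unselected point lies opposite the entire selection in some flat, so the pointwise loss is incurred by almost all of the data.

We do not determine the Euclidean average-loss table $F(d,n)$, or the unweighted values $F^{\mathrm{Had}}(d,n)$ for $n>d$. We also leave the exact finite-budget values of $P_p(n)$ open for $p\notin\{1,2,\infty\}$. The $\ell_1$ proof indicates one route to them: find an optimal leave-one-out rule whose losses are controlled by the increments of a potential.

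## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6(2):170–176.

Bačák, M. (2014). *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter.

Bădoiu, M. and Clarkson, K. L. (2008). Optimal core-sets for balls. *Computational Geometry*, 40(1):14–22.

Ball, K., Carlen, E. A., and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482.

Boukhateb, Y., Brunel, V.-E., and Stromme, A. J. (2026). Geometry and barycenters in large CAT(κ) spaces. *arXiv:2610.17909*.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

Bridson, M. R. and Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

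Brunel, V.-E. and Serres, J. (2025). Finite sample bounds for barycenter estimation in geodesic spaces. *arXiv:2502.14069*.

Cover, T. M. (1965). Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*.

Dewasurendra, P. (2026). Sharp pair selection for mean regression. Manuscript.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025a). Data selection for ERMs. In *Conference on Learning Theory*, PMLR 291, pages 2634–2665.

Hanneke, S., Moran, S., Shlimovich, A., and Yehudayoff, A. (2025b). Open problem: Data selection for regression tasks. In *Conference on Learning Theory*, PMLR 291, pages 6225–6229.

Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115(2):248–292.

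Ivanov, S. (2014). On Helly's theorem in geodesic spaces. *Electronic Research Announcements in Mathematical Sciences*, 21:109–112.

Liu, Z. and Wang, H. (2026). Weighted data selection: Sharp upper-half and five-dimensional laws. *arXiv:2610.00101*.

Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14(1):124–143.

Shenmaier, V. (2022). Polynomial approximate discretization of geometric centers in high-dimensional Euclidean space. *Advances in Data Analysis and Classification*, 16:1039–1067.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390.

Tinarrage, R. (2026). Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. *arXiv:2606.25854*.

Zhang, G. (2026). Exact risk ratios for weighted data selection in linear regression. *arXiv:2608.28007*.
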